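\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Average Age-of-Information with Packet Replacement: A Short Proof for Zero-Wait Sources and Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An update that requires computation refreshes its destination only after it has been both transmitted and processed. Gong, Kuang, Chen and Ma found the average \emph{age-of-information} of such updates for a zero-wait source, a non-preemptive edge server with a one-packet replacement buffer, and independent exponential transmission and computing times. We give a short, self-contained proof of their formula, as an almost sure limit and for all positive rates. The instants at which computations start divide time into independent cycles. The average age is then a sum of three terms, which are found by counting the arrivals in one cycle. No density, transform or system of linear equations is needed.
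\end{abstract}

\section{Introduction}
Age-of-information measures how old the newest update at a destination is \cite{kaul2012real}. In mobile edge computing, an update ages while it is transmitted, while it waits, and while it is computed. The zero-wait policy \cite{yates2015lazy} removes the queue at the transmitter, and packet replacement \cite{costa2016on} shortens the wait at the server. Gong \emph{et al.} \cite{gong2019reducing} combined the two and obtained the average age in closed form for exponential transmission and computing times. The difficulty is that the transmission time of a packet is both its age on arrival and an inter-arrival time of the queue. It is therefore correlated with whether the packet is computed at all.

We know of two earlier derivations of this formula. In \cite{gong2019reducing}, the conditional densities of the transmission and inter-arrival times of the computed packets are found region by region, and the required moments, including a mixed one, are obtained from multiple integrals. Ramani, Seskar and Yates \cite[Sec.~III-B]{ramani2024timely} treat the same model with the stochastic hybrid systems (SHS) theorem of \cite{yates2019age}. This gives twelve scalar balance equations, whose solution is an equivalent expression. More is known when packets reach the buffer with age zero. The age distribution is then available for Poisson arrivals and general service times \cite{inoue2019general,kesidis2021age}, and Kesidis \emph{et al.} \cite[Cor.~3]{kesidis2021age} read off from its Laplace transform that the age is a sum of three independent variables. Our equation \eqref{eq:three} is the counterpart of that decomposition for the mean. In related work, Akar and Telek \cite{akar2026age} use a cycle made of one service and a possible idle period, as well as an age that is reset when a service starts.

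This paper combines such cycles with the trapezoid method of \cite{kaul2012real}. The observation that shortens the calculation is that the transmission and waiting times should be kept together. Their sum is the distance from the start of a computation back to the second most recent arrival, and its mean follows from a table with three rows. The proof uses only the memoryless properties of the exponential distribution and the Poisson process, and the strong law of large numbers for independent and identically distributed (i.i.d.) variables.

\section{System Model}\label{sec:model}
The model is that of \cite{gong2019reducing}. A source generates its first packet at time $0$, and a new one whenever a transmission ends. Transmission times are i.i.d.\ exponential with rate $\lambda$. Thus the arrivals at the edge server form a Poisson process, and \emph{each packet after the first is generated when its predecessor arrives}. The server is initially empty and never interrupts a computation. Successive computing times $S_1,S_2,\ldots$ are i.i.d.\ exponential with rate $\mu$ and independent of the arrivals. A packet that finds the server busy takes the single waiting place, and any packet already waiting there is discarded. A packet that enters computation is therefore always the most recent arrival.

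The age $\Delta(t)$ equals $t$ minus the generation time of the last packet computed by time $t$. Before the first completion, it grows at unit rate from an arbitrary finite value. We seek
\begin{align}
\bar\Delta=\lim_{t\to\infty}\frac1t\int_0^t\Delta(\tau)\,\mathrm d\tau. \label{eq:def}
\end{align}

Let the $k$-th computation begin at $b_k$ and end at $d_k=b_k+S_k$, and put $L_k=b_{k+1}-b_k$. Let $W_k$ be the waiting time of the $k$-th computed packet, and let $G_k$ be its age at time $b_k$. This packet was generated at $b_k-G_k$ and arrived at $b_k-W_k$.

Between $d_k$ and $d_{k+1}$, the age rises at unit rate from $G_k+S_k$ to $G_k+L_k+S_{k+1}$. The area under this piece of the curve is
\begin{align}
Q_k=\tfrac12(G_k+S_{k+1}+L_k)^2-\tfrac12(G_k+S_k)^2. \label{eq:Q}
\end{align}
Throughout, we write
\begin{align*}
\rho=\frac\lambda\mu,\qquad \nu=\lambda+\mu,\qquad p=\frac\lambda\nu,\qquad q=1-p.
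\end{align*}

\section{Calculation of Average Age}
We first find two moments of $L_k$ and the mean of $G_k$, and then show that these determine the limit \eqref{eq:def}.

\subsection{Moments of $L_k$}
Let $A_k$ be the time from $b_k$ to the first arrival strictly after $b_k$. The buffer is empty just after $b_k$. The next computation therefore begins as soon as the current one has ended and a new packet has arrived, so
\begin{align*}
L_k=\max\{S_k,A_k\}.
\end{align*}
Let the \emph{cycle} $C_k$ consist of $S_k$ and the arrival instants in $(b_k,b_{k+1}]$, measured from $b_k$. The Poisson process starts afresh at the stopping time $b_k$, and $S_k$ is a new independent sample. Hence $C_1,C_2,\ldots$ are i.i.d.

We have $L_k^j=A_k^j+S_k^j-\min\{S_k,A_k\}^j$, and the minimum is exponential with rate $\nu$. Taking $j=1,2$ and dropping the index $k$,
\begin{align}
E[L]=\frac1\lambda+\frac1\mu-\frac1\nu,\quad
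\frac{E[L^2]}2=\frac1{\lambda^2}+\frac1{\mu^2}-\frac1{\nu^2}. \label{eq:L}
\end{align}
By the difference of two squares, $(\frac1\lambda+\frac1\mu+\frac1\nu)E[L]=\frac12E[L^2]+\frac2{\lambda\mu}$. That is,
\begin{align}
\frac{E[L^2]}{2E[L]}=\frac1\lambda+\frac1\mu+\frac1\nu-\frac{2}{\lambda\mu E[L]}. \label{eq:res}
\end{align}

\subsection{Mean of $G_k$}
Let $N_k$ be the number of arrivals during the $k$-th computation. They cut it into $N_k+1$ \emph{gaps}. Each gap is a fresh race between an arrival and the completion. The arrival wins with probability $p$, and the duration of the race has mean $1/\nu$ and is independent of the winner. Thus $\Pr(N_k\ge n)=p^n$, and given $N_k$, each gap has mean $1/\nu$.

If $N_k\le1$, the next computed packet is the first to arrive after $b_k$. Its predecessor is the $k$-th computed packet, so it was generated at $b_k-W_k$, and $G_{k+1}=W_k+L_k$. If $N_k\ge2$, the next computed packet is the last of the $N_k$ arrivals, and it was generated at the last but one. This gives the following table.
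\begin{center}
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{c|c|c|l}
$N_k$ & Prob. & $W_{k+1}$ & $G_{k+1}$\\ \hline
$0$ & $q$ & $0$ & $W_k$ + one gap + idle time\\
$1$ & $pq$ & last gap & $W_k$ + two gaps\\
$\ge2$ & $p^2$ & last gap & last two gaps
\end{tabular}
\end{center}

Let $k\ge2$. By the third column, $E[W_k]=p/\nu$, and $W_k$ is a function of $C_{k-1}$, hence independent of $N_k$. In the fourth column, $W_k$ appears with probability $1-p^2$, and the expected number of gaps is $1+p$. The idle time appears with probability $q$ and then has mean $1/\lambda$. Since $q/\lambda=1/\lambda-1/\nu$,
\begin{align}
E[G_{k+1}]&=(1-p^2)\frac p\nu+\frac{1+p}\nu+\frac q\lambda\nonumber\\
&=\frac1\lambda+\frac{2p-p^3}{\nu}. \label{eq:G}
\end{align}
We denote this common value by $E[G]$.

\subsection{Calculation of $E[Q_k]$}
Let $k\ge3$. The table shows that $G_k$ is a fixed function of $(C_{k-2},C_{k-1})$. It is at most $L_{k-2}+L_{k-1}$, so both squares in \eqref{eq:Q} have finite mean. Since $S_k$ and $S_{k+1}$ are each independent of $G_k$, replacing $S_k$ by $S_{k+1}$ in the second square does not change its mean. Therefore
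\begin{align}
E[Q_k]&=E\big[(G_k+S_{k+1})L_k\big]+\tfrac12E[L^2]\nonumber\\
&=\Big(E[G]+\frac1\mu\Big)E[L]+\tfrac12E[L^2], \label{eq:EQ}
\end{align}
because $L_k$ depends only on $C_k$, while $G_k+S_{k+1}$ depends only on other cycles.

\subsection{Average Age-of-Information}
For $k\ge3$, the area $Q_k$ is a fixed function of $C_{k-2},\ldots,C_{k+1}$. The areas whose indices lie in one residue class modulo $4$ are thus i.i.d. The strong law, applied to each class, gives $\frac1n\sum_{k=3}^nQ_k\to E[Q_3]$ almost surely. It also gives $b_n/n\to E[L]$, and so $d_n/n\to E[L]$, as $b_n\le d_n\le b_{n+1}$.

For $d_n\le t<d_{n+1}$, the area under $\Delta$ on $[d_3,t]$ lies between $\sum_{k=3}^{n-1}Q_k$ and $\sum_{k=3}^{n}Q_k$, and the area on $[0,d_3]$ is finite. Hence the limit \eqref{eq:def} exists almost surely and equals $E[Q_3]/E[L]$. By \eqref{eq:EQ}, and then by \eqref{eq:res} and \eqref{eq:G},
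\begin{align}
\bar\Delta&=E[G]+\frac1\mu+\frac{E[L^2]}{2E[L]} \label{eq:three}\\
&=\frac2\mu+\frac2\lambda+\frac{1+2p}\nu-\frac{p^3}\nu-\frac{2}{\lambda\mu E[L]}. \label{eq:five}
\end{align}
Substitute $\nu=\mu(1+\rho)$, $p=\rho/(1+\rho)$ and, from \eqref{eq:L}, $\lambda E[L]=(1+\rho+\rho^2)/(1+\rho)$. The five terms of \eqref{eq:five} become, in order, the five terms of the main result of \cite{gong2019reducing}, which is now proved.

\begin{theorem}
In the model of Section~\ref{sec:model}, for all $\lambda,\mu>0$, the limit \eqref{eq:def} exists almost surely and satisfies
\begin{align}
\mu\bar\Delta={}&2+\frac2\rho+\frac{1+3\rho}{(1+\rho)^2}\nonumber\\
&-\frac{\rho^3}{(1+\rho)^4}-\frac{2(1+\rho)}{1+\rho+\rho^2}. \label{eq:main}
\end{align}
\end{theorem}

\emph{Remark 1:} The mean transmission time of a computed packet, obtained in \cite{gong2019reducing} from a triple integral, is a by-product. It equals $E[G]-p/\nu=1/\lambda+(p-p^3)/\nu$.

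\section{Analytical Comparison}
Two properties of \eqref{eq:main} are illustrated by a plot in \cite{gong2019reducing}. Both can be verified exactly.

First, for fixed $\mu$, faster transmission lowers the average age. Formula \eqref{eq:main} can be rearranged as
\begin{align*}
\mu\bar\Delta=2+(2q+q^2-q^3+q^4)+2q^3\Big(\frac1\rho+\frac1{1+\rho p}\Big).
\end{align*}
As $\rho$ grows, $p$ increases and $q$ decreases to $0$. The polynomial in parentheses has derivative $2+2q-3q^2+4q^3>0$ for $0<q<1$, and the last term is a product of positive factors that decrease with $\rho$. So $\bar\Delta$ decreases strictly in $\rho$, with limit $2/\mu$.

Second, replacement improves on an unlimited first-come-first-served buffer throughout the range $0<\rho<1$ in which that queue is stable. With the same source and rates, its average age $\bar\Delta_{\mathrm F}$ is given by \cite[Eq.~(8)]{kuang2019age} as
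\begin{align*}
\mu\bar\Delta_{\mathrm F}=1+\frac2\rho+\frac{\rho(2\rho^2-\rho+1)}{1-\rho^2}.
\end{align*}
Subtracting \eqref{eq:main} gives
\begin{align*}
\frac{\mu(\bar\Delta_{\mathrm F}-\bar\Delta)}{\rho^2}
={}&\frac1{1-\rho}+\frac{1-\rho}{(1+\rho)^2}\\
&-\frac2{1+\rho+\rho^2}+\frac{\rho}{(1+\rho)^4}.
\end{align*}
By the inequality of arithmetic and geometric means, the first two terms sum to at least $2/(1+\rho)$, which exceeds $2/(1+\rho+\rho^2)$. Hence $\bar\Delta<\bar\Delta_{\mathrm F}$.

\section{Conclusion and Future Work}
We have given an elementary proof of the average age formula of \cite{gong2019reducing} for zero-wait transmission and packet replacement with exponential times. The average age is the sum of the mean age of a packet entering computation, the mean computing time, and the mean residual length of a cycle. The independence of the cycles rests on the Poisson arrivals. It would be of interest to find an equally short argument for non-exponential transmission times.

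\end{document}
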